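# A Short Proof of Cambini's Characterizations of Bicriteria Quasiconcavity

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Quasiconcavity has several inequivalent extensions to functions with values in a space ordered by a cone $C$. R. Cambini [4] showed that three of them agree for continuous functions with values in $\mathbb R^2$, when $C$ is closed, convex and pointed, with nonempty interior. These are $(C,C)$-quasiconcavity, Luc's $C$-quasiconcavity, and quasiconcavity along the extreme directions of the polar cone. He also showed that the three strict notions agree, and that for differentiable functions the nonstrict ones are equivalent to a first order condition. The last result extends the scalar criterion of Arrow and Enthoven [1].

This note gives a simpler proof of these results, under the same assumptions.

In [4] the first order characterization takes most of the work. Its proof uses the continuous case, an auxiliary result on a further class of functions, a separation theorem, two applications of the mean value theorem and a case distinction. We replace all this by a single maximization over a rectangle (Lemma 2.1), which settles the continuous and the differentiable case together. The only existence theorem needed is that of Weierstrass. The strict case then takes a few lines, as do the extension of Martos' theorem [7] and a related result of [4], both treated in Section 4.

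We keep one idea from [4]: two vectors of the plane with a common coordinate are comparable. For the continuous nonstrict case alone, Cambini's argument is already short, and our only saving there is the removal of the separation theorem (Remark 3.1). Our comparisons refer to the 1996 report; we have not seen the text of its published version, and we know of no other proof.

## 2. Definitions and a preliminary lemma

Throughout, $S\subseteq\mathbb R^n$ is convex and $f:S\to\mathbb R^2$. For $x,y\in S$ we put $x_\lambda=x+\lambda(y-x)$. As in [4], the cone is

$$C=\{\lambda_1u_1+\lambda_2u_2:\ \lambda_1,\lambda_2\ge0\},\qquad u_1,u_2\in\mathbb R^2\text{ linearly independent}.\tag{2.1}$$

We write $C^0=C\setminus\{0\}$ and $C^{00}=\operatorname{int}C$, and $C^+$ for the positive polar cone. For vectors, $w\ge z$ means $w-z\in C$, and $w\gg z$ means $w-z\in C^{00}$.

Let $d_1,d_2$ be the basis dual to $u_1,u_2$. These two vectors generate the extreme rays of $C^+$. Since $z=(d_1^Tz)u_1+(d_2^Tz)u_2$, the relations $\ge$ and $\gg$ are the componentwise weak and strict orders in the coordinates $d_1^Tz,\ d_2^Tz$. Put $f_i=d_i^Tf$. If two vectors share one coordinate, the other coordinate orders them, so

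$$f_i(x)=f_i(y)\text{ for some }i\quad\Longrightarrow\quad f(y)\ge f(x)\ \text{ or }\ f(x)\ge f(y).\tag{2.2}$$

A scalar function $g$ is *quasiconcave* if $g(x_\lambda)\ge\min\{g(x),g(y)\}$ for all $x\ne y$ and $\lambda\in(0,1)$. It is *strictly quasiconcave* if this inequality is always strict.

**Definition 2.1** The function $f$ is called

- *$(C,C)$-quasiconcave* if $f(y)\ge f(x)$ implies $f(x_\lambda)\ge f(x)$;
- *$C$-quasiconcave* [6] if $f(x)\ge z$ and $f(y)\ge z$ imply $f(x_\lambda)\ge z$;
- *$C^+$-quasiconcave* if $f_1$ and $f_2$ are quasiconcave.

The implications are required for all distinct $x,y\in S$, all $\lambda\in(0,1)$ and all $z\in\mathbb R^2$. Putting $\gg$ in their conclusions defines *$(C,C^{00})$-quasiconcave* and *strictly $C$-quasiconcave* functions, respectively. If $f_1$ and $f_2$ are strictly quasiconcave, $f$ is *strictly $C^+$-quasiconcave*.

The next lemma finds, for a continuous function that is not quasiconcave, two points at the same height from both of which the graph descends at least linearly.

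**Lemma 2.1** Let $g:S\to\mathbb R$ be continuous and not quasiconcave. Then there are distinct $x,y\in S$ and $k>0$ such that

$$g(x)=g(y)\qquad\text{and}\qquad g(x_\lambda)\le g(x)-k\min\{\lambda,1-\lambda\}\quad\forall\lambda\in(0,1).\tag{2.3}$$

*Proof* Restrict $g$ to a segment on which quasiconcavity fails, and identify the segment with $[0,1]$. There are then $r\in(0,1)$ and $\varepsilon>0$ with $g(r)<\min\{g(0),g(1)\}-\varepsilon$. Let $(p,q)$ maximize

$$\Phi(s,t)=\min\{g(s),g(t)\}-\varepsilon(t-s)\qquad\text{on }[0,r]\times[r,1],$$

and put $m=\min\{g(p),g(q)\}$. Since $m\ge\Phi(p,q)\ge\Phi(0,1)>g(r)$, we have $p<r<q$.

For $s\in(p,r]$, the inequality $\Phi(s,q)\le\Phi(p,q)$ reads $\min\{g(s),g(q)\}\le m-\varepsilon(s-p)$. Because $g(q)\ge m$, this minimum must be $g(s)$. The same argument applies to the second variable, so

$$g(s)\le m-\varepsilon(s-p)\ \text{ on }(p,r],\qquad g(t)\le m-\varepsilon(q-t)\ \text{ on }[r,q).$$

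Letting $s\downarrow p$ and $t\uparrow q$ gives $g(p),g(q)\le m$, hence $g(p)=g(q)=m$. Take $x=p$, $y=q$ and $k=\varepsilon(q-p)$. ❑

**Remark 2.1** Doubling a variable and penalizing the distance between the two copies is a standard device, familiar from the theory of viscosity solutions [5]. In generalized convexity, Bao and Nam [2] also work with both ends of a level interval. They integrate estimates for the motion of these ends to characterize strongly quasiconvex scalar functions.

## 3. Equivalence of the classes in the bicriteria case

The first statement comprises Theorems 3.1 and 3.3 of [4].

**Theorem 3.1** Let $S\subseteq\mathbb R^n$ be convex, $f:S\to\mathbb R^2$ continuous and $C$ as in (2.1). The following are equivalent:

i) $f$ is $(C,C)$-quasiconcave;

ii) $f$ is $C$-quasiconcave;

iii) $f$ is $C^+$-quasiconcave.

If $f$ is differentiable, with Jacobian $J_f$, they are also equivalent to:

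iv) for all distinct $x,y\in S$, $\ f(y)\in f(x)+C$ implies $J_f(x)(y-x)\in C$.

*Proof* iii) ⇒ ii). If $f(x)\ge z$ and $f(y)\ge z$, then $f_i(x_\lambda)\ge\min\{f_i(x),f_i(y)\}\ge d_i^Tz$ for $i=1,2$.

ii) ⇒ i). Take $z=f(x)$.

i) ⇒ iv). If $f(y)\ge f(x)$, the quotients $(f(x_\lambda)-f(x))/\lambda$ lie in the closed cone $C$. For differentiable $f$, so does their limit $J_f(x)(y-x)$.

Finally, suppose that iii) fails. Apply Lemma 2.1 to a component $g=f_i$ that is not quasiconcave. Condition (2.3) is symmetric in $x$ and $y$, so by (2.2) we may assume $f(y)\ge f(x)$. But

$$d_i^T\,\frac{f(x_\lambda)-f(x)}{\lambda}\le-k<0\qquad\text{for }0<\lambda\le\tfrac12 .$$

Thus i) fails. If $f$ is differentiable, letting $\lambda\downarrow0$ gives $d_i^TJ_f(x)(y-x)\le-k$, so iv) fails too. ❑

The strict case is Theorem 3.2 of [4].

**Theorem 3.2** Let $S\subseteq\mathbb R^n$ be convex, $f:S\to\mathbb R^2$ continuous and $C$ as in (2.1). The following are equivalent:

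i) $f$ is $(C,C^{00})$-quasiconcave;

ii) $f$ is strictly $C$-quasiconcave;

iii) $f$ is strictly $C^+$-quasiconcave.

*Proof* The implications iii) ⇒ ii) ⇒ i) follow as above, now with $f_i(x_\lambda)>\min\{f_i(x),f_i(y)\}$.

Assume i). By Theorem 3.1 each $f_i$ is quasiconcave. If $f_i$ is not strictly quasiconcave, it attains its minimum over some segment $[x,y]$, $x\ne y$, at a point $w$ strictly between $x$ and $y$. By quasiconcavity it cannot exceed $f_i(w)$ on both sides of $w$, so it is constant on $[x,w]$ or on $[w,y]$. The ends of that segment have comparable images by (2.2). Hence i) makes $f_i$ larger at its midpoint than at its ends, a contradiction. ❑

**Remark 3.1** If only i) ⇒ iii) of Theorem 3.1 is wanted, the intermediate value theorem can replace the lemma. Suppose that $f_i(w)<f_i(x)\le f_i(y)$ with $w\in(x,y)$. Choose $y'\in(w,y]$ with $f_i(y')=f_i(x)$. Then (2.2) and i) give $f_i(w)\ge f_i(x)$, a contradiction. This is Cambini's argument, with coordinates in place of separation. It gives no bound on the slopes at $x$ and $y'$, so it does not reach iv).

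The equivalence of ii) and iii) goes back to Luc [6]; see [3] for more general cones.

**Remark 3.2** Lemma 2.1 also avoids a delicate step in the proof of [4, Theorem 3.3]. There, a component lying strictly below its common value at the ends of a segment is asserted to be strictly decreasing near the first end. Differentiability alone does not guarantee this. The function

$$g(t)=-t^2(1-t)\bigl(2+\sin(1/t)\bigr),\qquad g(0)=0,$$

is differentiable, vanishes at $0$ and $1$, and is negative in between. Yet $g'(t)=\cos(1/t)+O(t)$ takes both signs arbitrarily near $0$.

## 4. Monotonicity in the bicriteria case

Theorems 4.2 and 5.1 of [4] follow from the same pair of points. Both involve the following condition, required for all distinct $x,y\in S$ with $f(x)=f(y)$:

$$\bigl[f(x_\lambda)\notin f(x)+C^0\ \ \forall\lambda\in(0,1)\bigr]\ \Longrightarrow\ \bigl[f(x_\lambda)=f(x)\ \ \forall\lambda\in(0,1)\bigr].\tag{4.1}$$

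Every $(C,C)$-quasiconcave function satisfies (4.1), since $C\setminus C^0=\{0\}$.

**Lemma 4.1** Let $f:S\to\mathbb R^2$ be continuous and satisfy (4.1). If $f$ is not $(C,C)$-quasiconcave, there are an index $i$, distinct $x,y\in S$ and $\mu\in(0,\frac12)$ such that (2.3) holds for $g=f_i$ and some $k>0$, and

$$f(y)\gg f(x_\mu),\qquad f_i(x_\mu)>f_i(x_{1/2}).$$

*Proof* By Theorem 3.1 some $f_i$ is not quasiconcave. Lemma 2.1 and (2.2) give $x,y$ satisfying (2.3) with $f(y)\ge f(x)$. No point strictly between them has its image in $f(x)+C$, so (4.1) excludes $f(x)=f(y)$. Hence $f_j(y)>f_j(x)$ for the other index $j$. By continuity and (2.3), every sufficiently small $\mu>0$ has both properties. ❑

On an interval, $f$ is *$C$-increasing* if $y>x$ implies $f(y)\ge f(x)$, that is, if $f_1$ and $f_2$ are nondecreasing. It is *$C$-decreasing* if $-f$ is $C$-increasing.

**Theorem 4.1** Let $f:[a,b]\to\mathbb R^2$ be continuous and $C$ as in (2.1). Then $f$ is $(C,C)$-quasiconcave if and only if (4.1) holds and there are $\alpha\le\beta$ in $[a,b]$ such that:

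a) $f$ is $C$-increasing on $[a,\alpha]$;

b) no $x,y\in[\alpha,\beta]$ satisfy $f(y)\gg f(x)$;

c) $f$ is $C$-decreasing on $[\beta,b]$.

*Proof* ⇒) Condition (4.1) was noted above. Choose a maximum point of $f_1$ and one of $f_2$, and call the smaller $\alpha$ and the larger $\beta$. Each $f_i$ is quasiconcave by Theorem 3.1, so it is nondecreasing before its chosen point and nonincreasing after it. This gives a) and c). On $[\alpha,\beta]$ one component is nonincreasing and the other nondecreasing, which gives b).

⇐) Suppose that $f$ is not $(C,C)$-quasiconcave, and take $i,x,y,\mu$ from Lemma 4.1. Strictly between $x$ and $y$, the function $f_i$ is smaller than $f_i(x)=f_i(y)$. So a) forces $\min\{x,y\}\ge\alpha$, and c) forces $\max\{x,y\}\le\beta$. Then $x_\mu$ and $y$ violate b). ❑

Finally, $f$ is *$(C^{00},C)$-quasiconcave* if $f(y)\gg f(x)$ implies $f(x_\lambda)\ge f(x)$ for all $\lambda\in(0,1)$.

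**Theorem 4.2** Let $S\subseteq\mathbb R^n$ be convex and $C$ as in (2.1). A continuous function $f:S\to\mathbb R^2$ satisfying (4.1) is $(C,C)$-quasiconcave if and only if it is $(C^{00},C)$-quasiconcave.

*Proof* Necessity holds because $C^{00}\subseteq C$. If $f$ is not $(C,C)$-quasiconcave, Lemma 4.1 gives $f(y)\gg f(x_\mu)$ and $f(x_{1/2})\not\ge f(x_\mu)$. Since $x_{1/2}$ lies strictly between $x_\mu$ and $y$, the function $f$ is not $(C^{00},C)$-quasiconcave. ❑

## References

[1] K.J. Arrow and A.C. Enthoven, Quasi-concave programming, Econometrica 29 (1961) 779-800.

[2] N.X.D. Bao and N.M. Nam, First-order characterizations of strong quasiconvexity and a quasimonotonicity gap, arXiv:2511.11384.

[3] J. Benoist, J.M. Borwein and N. Popovici, A characterization of quasiconvex vector-valued functions, Proc. Amer. Math. Soc. 131 (2003) 1109-1113.

[4] R. Cambini, Generalized concavity for bicriteria functions, Report n. 112, Department of Statistics and Applied Mathematics, University of Pisa, 1996. Published in "Generalized Convexity, Generalized Monotonicity: Recent Results", Kluwer, 1998, doi:10.1007/978-1-4613-3341-8_22.

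[5] M.G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992) 1-67.

[6] D.T. Luc, Theory of vector optimization, Lecture Notes in Economics and Mathematical Systems 319, Springer-Verlag, Berlin, 1989.

[7] B. Martos, Nonlinear programming: theory and methods, North-Holland, Amsterdam, 1975.
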